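\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\def\EE{\mathbb E}
\def\RR{\mathbb R}
\def\Mcal{\mathcal M}
\def\Ecal{\mathcal E}
\def\Dcal{\mathcal D}
\def\Ical{\mathcal I}
\def\Ncal{\mathcal N}
\def\Tcal{\mathcal T}
\def\Bcal{\mathcal B}
\def\Ocal{\mathcal O}
\def\one{\mathbf 1}
\def\eps{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\avg}{avg}
\newcommand{\bp}{\noindent{\bf Proof.}\ }
\newcommand{\ep}{\hfill$\Box$\medskip}
\newcommand{\algo}{\textsc{CombMD}}

\title{The Exact Asymptotic Minimax Regret of\\ Adversarial Combinatorial Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
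\maketitle

\begin{abstract}
This paper determines the leading term of the minimax regret of adversarial combinatorial bandits, for every set of arms $\Mcal$ and under both bandit and semi-bandit feedback. Against an adversary who may react to past actions, the minimax (pseudo-)regret is $(c(\Mcal)+o(1))\sqrt T$, where $c(\Mcal)$ is the value of an explicit convex program on the convex hull of $\Mcal$. We propose \algo, a mirror descent algorithm that attains this constant. The program yields sharp constants for classical problems. With $K$ independent arms, $c(\Mcal)$ lies between $\sqrt{K-1}-1$ and $\sqrt{K-1}$, and it equals $1/2$ when $K=2$. For $m$-sets and spanning trees under bandit feedback, it is equivalent to $\sqrt{m^3d}$ as $d/m$ grows.
\end{abstract}

\section{Introduction}

In a combinatorial bandit problem \cite{cl12}, a decision maker repeatedly picks an arm $M$ from a set $\Mcal\subset\{0,1\}^d$ and collects a reward $M^\top X(n)$. Each arm consists of $m$ basic actions, and the reward vector $X(n)$ is unknown. Under semi-bandit feedback the rewards of the selected basic actions are revealed. Under bandit feedback only their sum is. A central question is how the structure of $\Mcal$ affects the achievable regret.

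For stochastic rewards this question has an exact answer. Building on \cite{gl97}, Combes, Talebi, Proutiere and Lelarge \cite{ctpl15} expressed the optimal coefficient of $\log T$ in semi-bandit problems as the value of a semi-infinite linear program. For adversarial rewards, they proposed an algorithm of mirror descent type, and left open the gap between its guarantee and the known lower bound. Later work narrowed this gap for the worst set of arms, and for some particular sets. To our knowledge, the minimax regret of a general $\Mcal$ has not been identified, even up to logarithmic factors. We are also not aware of an exact leading constant for two arms.

We provide the adversarial counterpart of the stochastic result. For every $\Mcal$, the minimax regret divided by $\sqrt T$ converges, and the limit is the value of a convex program. The program optimizes the usual second-order analysis of mirror descent over the regularizer, the sampling distribution and the reward estimator. Thus, once these three ingredients are tuned, that analysis loses nothing against any other algorithm, not even a constant factor.

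We use the regret criterion of \cite{abl14,bc12}: the benchmark is the best arm in expectation, and the adversary may react to past actions. Our upper bounds apply in particular to the oblivious adversary of \cite{ctpl15}. Our lower bounds use the ability to react.

\section{Contribution and Related Work}

\subsection{The minimax regret of a given set of arms}

{\bf Contribution.} (a) We derive a lower bound $(c(\Mcal)-o(1))\sqrt T$ on the minimax regret (Theorem~\ref{thm:lb}), where $c(\Mcal)$ is defined by the convex program (\ref{eq:program}). Under bandit feedback, the program involves only covariance matrices of distributions over $\Mcal$, and a centered least-squares estimator is optimal (Proposition~\ref{prop:bandit}).

(b) We propose \algo, and show that its regret matches this lower bound (Theorem~\ref{thm:ub}). Its regularizer is extracted from the value function of a Bayesian version of the game, so the upper and lower bounds come from the same object.

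\medskip\noindent
{\bf Related work.} For the worst set of arms, the minimax regret is $\Theta(\sqrt{mdT})$ under semi-bandit feedback \cite{abl14}. Under bandit feedback it is $\Ocal(\sqrt{m^3dT\log(ed/m)})$ \cite{cl12,bck12} and $\Omega(\sqrt{m^3dT})$ \cite{chk17,ito19}. The analysis of $\ell_p$ balls in \cite{bcl18} shows that the regret depends on the geometry of the action set in a delicate way. Recent papers study computational efficiency \cite{wei26}, and the regret against the best arm in hindsight, which is a different criterion \cite{bcc26}.

With full information, mirror descent is optimal on general domains up to logarithmic factors \cite{sst11}. With partial information, the closest results concern the information ratio \cite{rv16,ls19}. Its upper bounds can be attained by mirror descent with optimized exploration \cite{zl19,ls20,lg21}, and our variance term (\ref{eq:tau}) is the second-order form of the objective used there. The available converses identify the exponent of $T$ \cite{lat22}, or leave a gap that depends on the logarithm of the number of arms \cite{frss22}.

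Exact constants are known with full information for two experts \cite{cover}, and are described by a partial differential equation in general \cite{dk20}. Similar limits arise in repeated games with incomplete information \cite{mz76}. For partial monitoring, \cite{bez23} derives regret bounds from smooth sub- and supersolutions of such an equation. We borrow two ideas from numerical analysis: lower limits of a monotone scheme are supersolutions \cite{bs91}, and supersolutions of a convex equation can be smoothed by averaging \cite{kry00}. Here the equation degenerates at the boundary of the polytope, and our averaging is multiplicative for this reason.

\subsection{Sharp constants for specific problems}

{\bf Contribution.} We bound $c(\Mcal)$ from below in terms of the faces of the convex hull of $\Mcal$ (Theorem~\ref{thm:faces}), and from above through explicit feasible points of the program (Theorem~\ref{thm:explicit}). Table~\ref{tab} collects the consequences.

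\medskip\noindent
{\bf Related work.} Square-root regularizers were introduced in \cite{ab09} and used for semi-bandits in \cite{abl14}. For $K$ arms, the best leading constant that we know of is $\sqrt{2K}$ \cite{ls19,zl19}.

\begin{table}[h]
\centering\footnotesize
\begin{tabular}{|c|c|c|c|}
\hline
{\bf Problem} & {\bf Feedback} & {\bf Earlier upper bound} & $c(\Mcal)$ {\bf (this paper)}\\ \hline
two arms & bandit & $2$ \cite{zl19} & $1/2$\\ \hline
$K$ arms & bandit & $\sqrt{2K}$ \cite{zl19} & in $[\sqrt{K-1}-1,\ \sqrt{K-1}]$\\ \hline
$m$ binary choices & bandit & $\Ocal(m^2)$ \cite{bck12} & $m^2/2$\\ \hline
$m$-sets, spanning trees & bandit & $\Ocal(\sqrt{m^3d\log(d/m)})$ \cite{cl12} & $(1+o(1))\sqrt{m^3d}$\\ \hline
$m$-sets, spanning trees, matchings & semi-bandit & $\Ocal(\sqrt{md})$ \cite{abl14} & $(1+o(1))\sqrt{md}$\\ \hline
\end{tabular}
\caption{Coefficient of $\sqrt T$ in the minimax regret. The terms $o(1)$ refer to $d/m\to\infty$.}
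\label{tab}
\end{table}

\section{Models and Objectives}

The set $\Mcal\subset\{0,1\}^d$ has at least two arms, and $\|M\|_1=m$ for all $M\in\Mcal$. Every basic action belongs to some arm. In round $n$, the adversary picks $X(n)\in[0,1]^d$, possibly at random and as a function of the arms and reward vectors of earlier rounds. Simultaneously, a policy $\pi$ picks $M(n)\in\Mcal$ and then observes $\phi(M(n),X(n))$. We treat three feedback functions together: $\phi(M,X)=M^\top X$ (bandit), $\phi(M,X)=(M_iX_i)_{i\in[d]}$ (semi-bandit) and $\phi(M,X)=X$ (full information). The regret and the minimax regret are
$$
R^\pi(T)=\max_{M\in\Mcal}\EE\Big[\sum_{n=1}^T(M-M(n))^\top X(n)\Big],\qquad R^\star(T)=\inf_\pi\ \sup_{\text{adversary}}R^\pi(T).
$$
The policy may depend on $T$.

Let $P$ be the convex hull of $\Mcal$ and $P^\circ$ its relative interior. Let $\Ecal$ be the linear span of $P-P$, $r$ its dimension, and $\Pi$ the orthogonal projection onto $\Ecal$. Note that $\Pi\one=0$. We denote by $\Delta$ the set of distributions on $\Mcal$ with full support. For $q\in\Delta$, $x(q)=\sum_Mq(M)M$ is the mean and $\Sigma_q$ is the covariance matrix, which is positive definite on $\Ecal$. For $x\in P^\circ$, the set $\Dcal(x)=\{q\in\Delta:x(q)=x\}$ is nonempty.

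The tangent space of $\Delta$ is $\Tcal=\{\delta\in\RR^\Mcal:\sum_M\delta(M)=0\}$, and $J\delta=\sum_M\delta(M)M$ maps $\Tcal$ onto $\Ecal$. We write $A[v]=v^\top Av$. Hessians of functions on $P^\circ$, inverses of covariance matrices, and the associated traces are taken on $\Ecal$. Products and ratios of vectors are coordinatewise.

\section{The Minimax Regret of a Given Set of Arms}

\subsection{Regret Lower Bound}

An \emph{estimator} is a function $G(M,s)\in\Ecal$ of an arm and a feedback value such that $\sum_MG(M,\phi(M,X))=\Pi X$ for all $X\in\{0,1\}^d$. If $M$ is drawn from $q\in\Delta$, then $G(M,\phi(M,X))/q(M)$ is an unbiased estimate of $\Pi X$. One example, available under all three feedback functions, is the centered least-squares estimator
\begin{equation}\label{eq:ls}
G(M,\phi(M,X))=q(M)\,(M^\top X-m/2)\,\Sigma_q^{-1}(M-x(q)).
\end{equation}
For $x\in P^\circ$ and $A$ positive definite on $\Ecal$, define the smallest worst-case second moment achievable while playing $x$ on average:
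\begin{equation}\label{eq:tau}
\tau(A,x)=\inf_{q\in\Dcal(x)}\ \inf_G\ \max_{X\in\{0,1\}^d}\ \sum_M\frac{A[G(M,\phi(M,X))]}{q(M)}.
\end{equation}
Call $u:P^\circ\to\RR$ \emph{admissible} if it is bounded and $C^2$, if $H_u=-\nabla^2u$ is positive definite, and if
\begin{equation}\label{eq:adm}
u(x)\ \ge\ \tau\big(H_u(x)^{-1},x\big)\qquad\forall x\in P^\circ.
\end{equation}
We define
\begin{equation}\label{eq:program}
c(\Mcal)=\inf\Big\{\sup_{x\in P^\circ}u(x)\ :\ u\text{ is admissible}\Big\}.
\end{equation}
The map $H\mapsto\tau(H^{-1},x)$ is convex (Lemma~\ref{lem:fisher}), so (\ref{eq:program}) is a convex program.

\begin{theorem}\label{thm:lb}
For every $\Mcal$ and each of the three feedback functions, $c(\Mcal)$ is finite and
$$\liminf_{T\to\infty}R^\star(T)/\sqrt T\ \ge\ c(\Mcal).$$
\end{theorem}

To interpret (\ref{eq:adm}), consider mirror descent with regularizer $-\sqrt n\,u$ when $n$ rounds remain. To second order, estimation noise raises its potential by $\tau/(2\sqrt n)$ in one round. The decrease of the weight $\sqrt n$ lowers the potential by $u/(2\sqrt n)$. Under (\ref{eq:adm}) the second effect pays for the first, and only the initial potential $\sqrt T\sup u$ remains. Theorem~\ref{thm:lb} says that no policy improves on the best bound of this form.

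Under bandit feedback the variance term simplifies.

\begin{proposition}\label{prop:bandit}
Under bandit feedback, $\tau(A,x)=\frac{m^2}{4}\inf_{q\in\Dcal(x)}\tr(A\Sigma_q^{-1})$, and the infimum over $G$ in (\ref{eq:tau}) is attained by (\ref{eq:ls}).
\end{proposition}

In particular, $c(\Mcal)/m$ then depends on $P$ only up to affine isomorphism.

\subsection{The \algo\ Algorithm}

The Hessian of an admissible function may vary arbitrarily fast near the boundary of $P$. The next result provides a nearly optimal regularizer whose curvature is stable. It is convenient to define it on $\Delta$.

\begin{proposition}\label{prop:reg}
For every $\eps>0$ there exist $\kappa\in(0,1)$, a smooth concave function $W:\Delta\to[0,c(\Mcal)+\eps]$, and positive definite forms $(H_p)_{p\in\Delta}$ on $\Ecal$ such that, for all $p\in\Delta$:
\begin{itemize}
\item[(a)] $\tau(H_p^{-1},x(p))\le W(p)$;
\item[(b)] $-\nabla^2W(p')[\delta]\ge H_p[J\delta]$ for all $\delta\in\Tcal$ and all $p'\in\Delta$ with $\|p'/p-1\|_\infty\le\kappa$.
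\end{itemize}
\end{proposition}

Algorithm~\ref{alg} adds to $W$ a logarithmic barrier of constant weight, a device taken from \cite{bcl18}. The algorithm rounds its feedback at random, without changing the mean. Under semi-bandit feedback or full information, each observed coordinate is rounded independently to $\{0,1\}$. Under bandit feedback, the observed sum is rounded to $\{0,m\}$ and the estimator (\ref{eq:ls}) is used.

\begin{algorithm}[h]
\small
\caption{\algo}\label{alg}
\begin{algorithmic}
\STATE {\bf Initialization:} Given $\eps\in(0,1/2)$, take $\kappa,W,(H_p)$ from Proposition~\ref{prop:reg}. Set $L_0=0$, $\gamma=\eps/\sqrt T$, $a_n=\sqrt{(1+\eps)T-n}$ and $B=9(c(\Mcal)+1)|\Mcal|\eps^{-3/2}\kappa^{-2}$.
\FOR{$n=1,\dots,T$}
\STATE \emph{Update:} Let $p_n$ maximize $L_{n-1}^\top x(p)+a_nW(p)+B\sum_M\log p(M)$ over $p\in\Delta$.
\STATE \emph{Design:} Choose $(q_n,G_n)$ within $\eps$ of optimal in the definition of $\tau(H_{p_n}^{-1},x(p_n))$.
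\STATE \emph{Sampling:} Draw $M(n)$ from $q'_n=(1-\gamma)q_n+\gamma/|\Mcal|$. Let $s_n$ be the rounded feedback.
\STATE \emph{Estimation:} Set $\hat X(n)=G_n(M(n),s_n)/q_n'(M(n))$ and $L_n=L_{n-1}+\hat X(n)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:ub}
There is a constant $C$, depending only on $\Mcal$ and $\eps$, such that for every adversary and all $T\ge1$,
$$
R^{\algo}(T)\le\Big(\sqrt{1+\eps}\,(c(\Mcal)+\eps)+(m+1)\eps\Big)\sqrt T+C\log(T+1).
$$
\end{theorem}

Letting $\eps\to0$ and combining with Theorem~\ref{thm:lb} gives our main result.

\begin{corollary}\label{cor:main}
For every $\Mcal$ and each of the three feedback functions, $\ \lim_{T\to\infty}R^\star(T)/\sqrt T=c(\Mcal)$.
\end{corollary}

As a check, consider two experts with full information. Constraint (\ref{eq:adm}) reads $u|u''|\ge1$ on $(0,1)$. Equality holds when $u(x)$ is the standard normal density at its $x$-quantile. The maximum of this function is $1/\sqrt{2\pi}$, the constant found in \cite{cover}.

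\section{Explicit Bounds}

Fix a set $U\subset[d]$ of coordinates that determines the points of $P$, for instance $U=[d]$. For a face $F$ of $P$, let $S(F)$ be the set of coordinates in $U$ that are not constant on $F$. Define $k=\max_F(|S(F)|-\dim F)$, the largest number of independent linear constraints linking these coordinates on a face.

\begin{theorem}\label{thm:faces}
Under bandit feedback, $c(\Mcal)\ge m\big(\max_{x\in P}\sum_{i\in U}\sqrt{x_i(1-x_i)}-k\big)$. Under semi-bandit feedback, $c(\Mcal)\ge\max_{x\in P}\sum_{i\in U}(\sqrt{x_i}-x_i)-2k$.
\end{theorem}

\begin{theorem}\label{thm:explicit}
(i) Under semi-bandit feedback, $c(\Mcal)\le\max_{x\in P}\sum_i\sqrt{x_i(1-x_i)}\le\sqrt{m(d-m)}$.\\
(ii) Under bandit feedback, if $\Mcal$ is the set of bases of a matroid, then for all $\eps\in(0,1)$,
$$c(\Mcal)\le m\Big(\frac{\sqrt{md}}{1-\eps}+\sqrt{\eps^{-3}m\log|\Mcal|}\Big).$$
\end{theorem}

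\noindent{\bf Example 1: $K$ arms.} Here $m=1$, $d=K$, $k=1$, and bandit and semi-bandit feedback coincide. Theorems~\ref{thm:faces} and~\ref{thm:explicit}(i) give $\sqrt{K-1}-1\le c(\Mcal)\le\sqrt{K-1}$.

\medskip\noindent{\bf Example 2: binary choices.} An arm picks one basic action in each of $m$ disjoint pairs, and the feedback is bandit. Let $U$ contain one action from each pair. Then $k=0$, so $c(\Mcal)\ge m^2/2$. The function $u(x)=m\sum_{i\in U}\sqrt{x_i(1-x_i)}$ is admissible, as Proposition~\ref{prop:bandit} shows when $q$ is a product distribution. Hence $R^\star(T)\sim m^2\sqrt T/2$. For two arms, $R^\star(T)\sim\sqrt T/2$.

\medskip\noindent{\bf Example 3: $m$-sets and spanning trees.} Every face of a matroid base polytope is the base polytope of a matroid of rank $m$. On such a face, $|S(F)|-\dim F$ counts the connected components with at least two elements, so $k\le m$. For $m$-sets, and for spanning trees of a complete graph, $P$ contains $(m/d)\one$. Since $\log|\Mcal|\le m\log(ed/m)$, as $d/m\to\infty$ we get $c(\Mcal)\sim\sqrt{m^3d}$ under bandit feedback and $c(\Mcal)\sim\sqrt{md}$ under semi-bandit feedback.

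\medskip\noindent{\bf Example 4: matchings.} For perfect matchings of $\mathcal K_{m,m}$ we have $d=m^2$ and $k\le2m$. Thus $c(\Mcal)\sim m^{3/2}$ under semi-bandit feedback. Under bandit feedback we obtain only the lower bound $(1-o(1))m^{5/2}$.

\section{Conclusion}

We have identified the leading term of the minimax regret of every adversarial combinatorial bandit problem, and shown that mirror descent attains it. Several questions remain open. Our result is asymptotic in $T$ for fixed $\Mcal$: the lower-order terms depend on $|\Mcal|$, and we do not claim that \algo\ is computationally efficient. The exact constant against oblivious adversaries may be smaller than $c(\Mcal)$. Finally, we do not know whether $c(\Mcal)=\Ocal(\sqrt{m^3d})$ for all $\Mcal$ under bandit feedback. By Proposition~\ref{prop:bandit}, this is now a question about concave functions on $0/1$ polytopes.

\newpage
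\appendix
\begin{center}{\LARGE\bf Supplementary Materials and Proofs}\end{center}

We use three classical facts.
\begin{itemize}
\item \emph{Minimax theorem} \cite{fan}. Suppose a real function is affine in a variable ranging over a closed finite-dimensional simplex, and convex in a variable ranging over a convex set. Then the maximum in the first variable and the infimum in the second can be exchanged, and the maximum is attained.
\item \emph{Alexandrov's theorem} \cite{eg}. A concave function on an open convex set has a second-order Taylor expansion at almost every point. We write $\nabla^2$ for its quadratic part.
\item A bounded concave function on the relative interior of a polytope extends continuously to the polytope \cite[Theorem 10.3]{rock}.
\end{itemize}
We also use that $A^{-1}[\xi]=\sup_\theta\{2\theta^\top\xi-A[\theta]\}$ for positive definite $A$, and that $\tau(A,x)$ is nondecreasing and positively homogeneous in $A$.

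\section{The Variance Term}

\subsection{A dual formula}

Let $\Ncal$ be the set of distributions on $\{0,1\}^d$ with full support and mean $\one/2$. For a signed measure $\mu$ on $\{0,1\}^d$, let $\mu_M$ be its image under $X\mapsto\phi(M,X)$. For $\nu\in\Ncal$, nonnegative weights $q$ on $\Mcal$ and $\theta\in\Ecal$, define
$$
F_{\nu,q}(\mu)=\sum_Mq(M)\sum_s\frac{\mu_M(s)^2}{\nu_M(s)},\qquad
\Ical_{\nu,q}[\theta]=\min\Big\{F_{\nu,q}(\mu):\sum_X\mu(X)=0,\ \sum_X\mu(X)\Pi X=\theta\Big\}.
$$
Thus $\Ical_{\nu,q}$ is the Fisher information about the mean reward vector at the noise distribution $\nu$. It is a quadratic form on $\Ecal$. As a minimum of linear functions of $q$ with nonnegative coefficients, it is nondecreasing, positively homogeneous and concave in $q$.

\begin{lemma}\label{lem:fisher}
(i) For $q\in\Delta$, $\Ical_{\nu,q}\succeq\frac4{m^2}\Sigma_q$.\quad
(ii) $\tau(A,x)=\sup_{\nu\in\Ncal}\inf_{q\in\Dcal(x)}\tr(A\,\Ical_{\nu,q}^{-1})$.\\
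(iii) The map $H\mapsto\tau(H^{-1},x)$ is convex on positive definite forms.
\end{lemma}

\bp
(i) Let $\mu$ have mass zero and put $\theta=\sum_X\mu(X)X$. The quantity $M^\top X-m/2$ is a function of the feedback and is at most $m/2$ in absolute value. By Cauchy--Schwarz, $(M^\top\theta)^2\le\frac{m^2}4\sum_s\mu_M(s)^2/\nu_M(s)$. Average over $M\sim q$ and use $\EE_q(M^\top\theta)^2\ge\Sigma_q[\Pi\theta]$.

(ii) For any distribution $\nu$ on $\{0,1\}^d$, put
$$
f(\nu)=\inf_{q\in\Dcal(x)}\inf_G\sum_{M,s}\nu_M(s)\frac{A[G(M,s)]}{q(M)}.
$$
The objective is convex in $(q,G)$, so $\tau(A,x)=\max_\nu f(\nu)$ by the minimax theorem. The function $f$ is concave and nonnegative. It is also invariant under the flip $X\mapsto\one-X$. Indeed, $\phi(M,\one-X)$ is determined by $M$ and $\phi(M,X)$, and $-G(M,\phi(M,\one-X))$ is an estimator because $\Pi\one=0$. Averaging $\nu$ with its flip and mixing in a small multiple of the uniform distribution shows that $\tau(A,x)=\sup_{\nu\in\Ncal}f(\nu)$.

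Now fix $\nu\in\Ncal$ and $q\in\Delta$, and write $A=\sum_{l=1}^r\xi_l\xi_l^\top$ with $(\xi_l)$ a basis of $\Ecal$. The minimization over $G$ splits into $r$ scalar problems, one for each $\xi_l^\top G$. Each is a feasible quadratic program with equality constraints indexed by $X$. By Lagrange duality, the $l$-th value is
$$\sup_\mu\Big\{2\sum_X\mu(X)\xi_l^\top X-F_{\nu,q}(\mu)\Big\}.$$
Write $\mu=\mu^0+t\nu$ with $\mu^0$ of mass zero. The linear term does not depend on $t$, and $F_{\nu,q}(\mu)=F_{\nu,q}(\mu^0)+t^2$. So the supremum equals $\Ical_{\nu,q}^{-1}[\xi_l]$. Summing over $l$ proves (ii).

(iii) The map $(H,I)\mapsto H^{-1}\otimes I^{-1}$ is jointly convex \cite{ando}. To see this, reduce by congruence to the point where both arguments are the identity. The second derivative in a direction $(Y,Z)$ is then $2(Y^2\otimes\mathrm{Id}+Y\otimes Z+\mathrm{Id}\otimes Z^2)\succeq0$. Since $\tr(H^{-1}I^{-1})$ is a positive linear functional of $H^{-1}\otimes I^{-1}$, it is jointly convex too, and it is nonincreasing in $I$. Hence $\tr(H^{-1}\Ical_{\nu,q}^{-1})$ is jointly convex in $(H,q)$. Taking the infimum over the convex set $\Dcal(x)$ and the supremum over $\nu$ preserves convexity in $H$.
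\ep

\subsection{Proof of Proposition \ref{prop:bandit}}

For the estimator (\ref{eq:ls}), the maximum in (\ref{eq:tau}) equals $\frac{m^2}4\tr(A\Sigma_q^{-1})$. It remains to show that no estimator does better.

Let $\nu$ put mass $(1-\eps)/2$ on each of $0$ and $\one$, and spread the remaining mass uniformly. Draw $z$ uniformly in $[0,1]$, and then draw $X$ with i.i.d.\ Bernoulli$(z)$ coordinates. Let $\mu^i$ be the law of this vector with $X_i$ reset to $1$, minus its law with $X_i$ reset to $0$. Then $\mu^i$ has mass zero, and $\sum_X\mu^i(X)X$ is the $i$-th unit vector. If $M_i=1$, the sum of the other $m-1$ coordinates selected by $M$ is uniform on $\{0,\dots,m-1\}$. Therefore
$$\mu^i_M=\frac{M_i}m(\delta_m-\delta_0),$$
where $\delta_s$ is the unit mass at $s$.

Given $q\in\Dcal(x)$ and $\theta\in\Ecal$, take $\mu=\sum_i(\theta_i-\theta^\top x/m)\mu^i$. Then $\sum_X\mu(X)\Pi X=\theta$ and $\mu_M=\frac{\theta^\top(M-x)}m(\delta_m-\delta_0)$. This gives $\Ical_{\nu,q}\preceq\frac4{(1-\eps)m^2}\Sigma_q$. By the proof of Lemma~\ref{lem:fisher}(ii), every estimator has second moment at least $(1-\eps)\frac{m^2}4\tr(A\Sigma_q^{-1})$ under $\nu$. Let $\eps\to0$.
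\ep

\section{Regret Lower Bound}

For a positive semidefinite form $Q$ on $\Tcal$ and $\theta\in\Ecal$, define
$$A_Q[\theta]=\sup_{\delta\in\Tcal}\{2\theta^\top J\delta-Q[\delta]\}.$$
When $A_Q$ is finite it is a positive definite form, and $Q[\delta]\ge A_Q^{-1}[J\delta]$. Call a bounded concave function $w:\Delta\to[0,\infty)$ a \emph{weak potential} if, at almost every $p$, the form $Q=-\nabla^2w(p)$ has $A_Q$ finite and $\tau(A_Q,x(p))\le w(p)$.

We first construct a weak potential from the game. We then smooth it, and finally turn it into an admissible function.

\subsection{The value of the Bayesian game}

\begin{lemma}\label{lem:weak}
There is a weak potential $w$ with $\sup w\le\liminf_{T\to\infty}R^\star(T)/\sqrt T<\infty$.
\end{lemma}

\bp
\underline{Step 1: the value function.} For a distribution $p$ on $\Mcal$, set $V_0(p)=0$ and
\begin{equation}\label{eq:dp}
V_n(p)=\sup_\rho\min_{M\in\Mcal}\EE_\rho\big[(M^\star-M)^\top X+V_{n-1}(p^M)\big].
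\end{equation}
Here $\rho$ ranges over the laws of $(M^\star,X)$ on $\Mcal\times\{0,1\}^d$ with first marginal $p$, and $p^M$ is the conditional law of $M^\star$ given $\phi(M,X)$. Taking $X=0$ shows that $V_n\ge0$. If $V_{n-1}$ is concave, then $\EE_\rho V_{n-1}(p^M)$ is a sum of perspectives of $V_{n-1}$, and hence is concave in $\rho$. By induction, every $V_n$ is concave.

We have $V_T(p)\le R^\star(T)$. Indeed, let the adversary draw $M^\star\sim p$ and track its posterior law given the arms played and the feedback. In each round, the adversary picks a nearly optimal $\rho$ in (\ref{eq:dp}) for the current posterior and the remaining horizon, and draws $X$ from $\rho(\cdot\mid M^\star)$. Given the information of the decision maker, the arm played is independent of $(M^\star,X)$. So the expected regret against $M^\star$ is at least $V_T(p)$, up to an arbitrarily small error. Conditioning on a suitable value of $M^\star$ gives an adversary with at least this regret.

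Running \textsc{Exp3} on $\Mcal$ shows that $R^\star(T)=\Ocal(\sqrt T)$ \cite[Theorem 3.1]{bc12}. Define $w=\liminf_nV_n/\sqrt n$ on $\Delta$. This function is concave and satisfies the announced bound. The functions $V_n/\sqrt n$ are concave and uniformly bounded, hence uniformly Lipschitz on compact subsets of $\Delta$. Thus $\inf_{j\ge n}V_j/\sqrt j\to w$ uniformly on such subsets.

\medskip\noindent
\underline{Step 2: local moves.} Fix a point $p_0$ at which $w$ has a second-order expansion, a number $\eta>0$ and $\nu\in\Ncal$. Put $Q=-\nabla^2w(p_0)+\eta\,\mathrm{Id}$ and
$$\psi(p)=w(p_0)+\nabla w(p_0)^\top(p-p_0)-\tfrac12Q[p-p_0].$$
Then $\psi<w$ on a punctured neighborhood of $p_0$.

A \emph{move} is a pair $(g,h)$ of functions $g:\{0,1\}^d\to\Tcal$ and $h:\{0,1\}^d\to\RR$, each summing to zero. Let $g_M,h_M$ be their images under $\phi(M,\cdot)$, and let $b=\sum_Xh(X)X$. For $p$ near $p_0$ and large $n$,
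$$
\rho(\cdot,X)=p\,\big(\nu(X)+h(X)/\sqrt n\big)+g(X)/\sqrt n
$$
is a law with first marginal $p$. Under $\rho$, since $(x(p)-M)^\top\one=0$,
$$\EE_\rho[(M^\star-M)^\top X]=n^{-1/2}\Big(b^\top(x(p)-M)+\sum_XX^\top Jg(X)\Big).$$
After feedback $s$, the posterior is $p^M=p+g_M(s)/(\sqrt n\,\nu_M(s)+h_M(s))$, and it has mean $p$. Define
$$
\Lambda(p,M)=b^\top(x(p)-M)+\sum_XX^\top Jg(X)-\frac12\sum_s\frac{Q[g_M(s)]}{\nu_M(s)}.
$$
For any constant $\zeta$, uniformly for $p$ near $p_0$, we obtain
\begin{equation}\label{eq:expand}
\EE_\rho\big[(M^\star-M)^\top X+\sqrt{n-1}\,(\psi(p^M)+\zeta)\big]
=\sqrt n\,(\psi(p)+\zeta)+\frac{\Lambda(p,M)-\frac12(\psi(p)+\zeta)}{\sqrt n}+\Ocal(1/n).
\end{equation}

We claim that $\min_M\Lambda(p_0,M)\le w(p_0)/2$ for every move. Suppose that this fails. Choose a small closed ball $\Bcal\subset\Delta$ centered at $p_0$, and let $\Bcal'$ be the concentric ball of half the radius. Then choose $\zeta>0$ so small that
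$$\min_M\Lambda(p,M)\ge\tfrac12(\psi(p)+\zeta)+\zeta\ \text{ on }\Bcal,\qquad \psi+2\zeta\le w\ \text{ on }\Bcal\setminus\Bcal'.$$
There is $n_0$ such that the following hold for all $n\ge n_0$. First, $V_n\ge\sqrt n(\psi+\zeta)$ on $\Bcal\setminus\Bcal'$, by Step 1. Second, for $p\in\Bcal'$ and all $M$, the posteriors stay in $\Bcal$ and the left side of (\ref{eq:expand}) is at least $\sqrt n(\psi(p)+\zeta)$.

Choose $C\ge0$ such that $V_n\ge\sqrt n(\psi+\zeta)-C$ on $\Bcal$ for $n=n_0$. By (\ref{eq:dp}) and induction, this inequality holds for all $n\ge n_0$. It implies $w(p_0)\ge w(p_0)+\zeta$, a contradiction.

\medskip\noindent
\underline{Step 3: duality.} The function $\Lambda(p_0,M)$ is concave in the move. By the minimax theorem, there is a distribution $q$ on $\Mcal$ such that $\sum_Mq(M)\Lambda(p_0,M)\le w(p_0)/2$ for all moves. The vector $b$ can take any value in $\RR^d$, which forces $x(q)=x(p_0)$.

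Write $A_Q=JQ^{-1}J^\top=\sum_{l=1}^r\xi_l\xi_l^\top$ and $\delta_l=Q^{-1}J^\top A_Q^{-1}\xi_l$. The vectors $\delta_l$ are $Q$-orthonormal, and $J\delta_l=\xi_l$. Take $g(X)=\sum_l\mu^l(X)\delta_l$, where the $\mu^l$ are arbitrary signed measures of mass zero. We get
$$
\sum_l\Big(2\sum_X\mu^l(X)\xi_l^\top X-F_{\nu,q}(\mu^l)\Big)\le w(p_0).
$$
For $t\in(0,1)$, the distribution $q'=(1-t)q+tp_0$ lies in $\Dcal(x(p_0))$, and $F_{\nu,q'}\ge(1-t)F_{\nu,q}$. Optimizing over the $\mu^l$ gives $\tr(A_Q\Ical_{\nu,q'}^{-1})\le w(p_0)/(1-t)$. As $t$ and $\nu$ are arbitrary, Lemma~\ref{lem:fisher}(ii) yields $\tau(A_Q,x(p_0))\le w(p_0)$.

Finally, let $\eta\downarrow0$. The forms $A_Q$ increase to $A_{-\nabla^2w(p_0)}$. By Jensen's inequality, $\tau(A,x)\ge\max_XA[\Pi X]$, and the vectors $\Pi X$ span $\Ecal$. So the limit form is finite. It is then at most $(1+o(1))A_Q$, and the bound on $\tau$ passes to the limit.
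\ep

\subsection{Smoothing}

Let $\Ent$ denote the Shannon entropy on $\Delta$, so that $-\nabla^2\Ent(p)[\delta]=\sum_M\delta(M)^2/p(M)$.

\begin{lemma}\label{lem:smooth}
Let $w$ be a weak potential and $\eps\in(0,1/2)$. There is a smooth concave function $\bar w:\Delta\to[0,\sup w]$ such that
$$W=(1-\eps)^{-3}(\bar w+\eps\Ent)+\eps m^2r$$
satisfies (a) and (b) of Proposition~\ref{prop:reg}, for some $\kappa\in(0,1)$ and some forms $H_p$.
\end{lemma}

\bp
\underline{Step 1: construction.} For $y\in(0,\infty)^\Mcal$, write $|y|=\one^\top y$ and $\hat y=y/|y|$. Extend $w$ by $w(y)=|y|w(\hat y)$. The extension is concave. With $Q_y=-\nabla^2w(\hat y)$ on $\Tcal$, for almost every $y$ we have
\begin{equation}\label{eq:hom}
-\nabla^2w(y)[v]=Q_y[v-(\one^\top v)\hat y]/|y|\qquad\forall v\in\RR^\Mcal.
\end{equation}

Let $\sigma=\eps^2/4$. Let $Z$ be a random vector in $[1-\sigma,1+\sigma]^\Mcal$ whose density is smooth, symmetric about $\one$, and constant on a concentric cube of probability at least $1-\eps/2$. Define $\bar w(p)=\EE\,w(pZ)$. This function is smooth and concave, with values in $[0,\sup w]$ on $\Delta$.

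Take $\sigma'$ slightly smaller than the half-width of that cube, and put $\Omega_p=\{y:\|y/p-1\|_\infty\le\sigma'\}$. For $\kappa$ small enough, independently of $p$, the following holds. Whenever $\|p'/p-1\|_\infty\le\kappa$, the density of $p'Z$ on $\Omega_p$ is at least $1-\eps$ times the uniform density on $\Omega_p$. We write $\avg$ for the uniform average over $y\in\Omega_p$.

Fix $p\in\Delta$. For $y\in\Omega_p$, we have $|y|\in[1-\sigma,1+\sigma]$ and $\hat y\le(1+\eps/2)p$. Define
$$H_{p,y}=(A_{Q_y}+\eps^2\Sigma_p)^{-1},\qquad H_p=\avg H_{p,y}.$$
These forms are positive definite and bounded above by $\eps^{-2}\Sigma_p^{-1}$.

\medskip\noindent
\underline{Step 2: proof of (a).} Let $y\in\Omega_p$ and $q\in\Dcal(x(\hat y))$. Then $q'=(1-\eps)q+p-(1-\eps)\hat y$ satisfies $q'\ge(1-\eps)q+\frac\eps2p$ and belongs to $\Dcal(x(p))$. Using Lemma~\ref{lem:fisher}(i),
$$\Ical_{\nu,q'}\succeq(1-\eps)\Ical_{\nu,q}\qquad\text{and}\qquad\Ical_{\nu,q'}\succeq\tfrac{2\eps}{m^2}\Sigma_p.$$
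Since $w$ is a weak potential, Lemma~\ref{lem:fisher}(ii) gives, for almost every $y\in\Omega_p$,
$$
\tau(H_{p,y}^{-1},x(p))\le\frac{\tau(A_{Q_y},x(\hat y))}{1-\eps}+\eps m^2r\le\frac{w(\hat y)}{1-\eps}+\eps m^2r.
$$
Average over $y$ using Lemma~\ref{lem:fisher}(iii). Since $\bar w(p)\ge(1-\eps)\avg|y|w(\hat y)\ge(1-\eps)^2\avg w(\hat y)$, we obtain (a).

\medskip\noindent
\underline{Step 3: proof of (b).} Let $\|p'/p-1\|_\infty\le\kappa$ and $\delta\in\Tcal$. For $y=p'Z$, put $\delta_y=\delta Z-(\one^\top(\delta Z))\hat y\in\Tcal$. Apply Fatou's lemma to the nonnegative second differences of $-w$, and use (\ref{eq:hom}):
$$
-\nabla^2\bar w(p')[\delta]\ \ge\ \EE\big[Q_y[\delta_y]/|y|\big]\ \ge\ (1-\eps)^2\avg Q_y[\delta_y]\ \ge\ (1-\eps)^2\avg H_{p,y}[J\delta_y].
$$
We compare $J\delta_y$ with $J\delta$. As $\delta$ sums to zero,
$$e:=J\delta-J\delta_y=\sum_M\delta(M)(1-Z(M))(M-x(\hat y)).$$
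We have $\hat y\ge p'/2$. Also $\hat y\le2p$, which implies $\Sigma_{\hat y}\preceq2\Sigma_p$. Put $D=\sum_M\delta(M)^2/p'(M)$. Cauchy--Schwarz gives $(\theta^\top e)^2\le4\sigma^2D\,\Sigma_p[\theta]$ for all $\theta$. Hence $H_{p,y}[e]\le\eps^{-2}\Sigma_p^{-1}[e]\le4\sigma^2\eps^{-2}D\le\eps^2D$.

Every positive form satisfies $H[v-e]\ge(1-\eps)H[v]-H[e]/\eps$. Therefore
$$-\nabla^2\bar w(p')[\delta]\ge(1-\eps)^3H_p[J\delta]-\eps D.$$
The term $\eps\Ent$ contributes exactly $\eps D$, which proves (b).
\ep

\subsection{Proof of Theorem \ref{thm:lb}}

Take $w$ from Lemma~\ref{lem:weak} and $W$ from Lemma~\ref{lem:smooth}. Define $u(x)=\sup_{p\in\Dcal(x)}W(p)$ for $x\in P^\circ$.

The function $W$ extends continuously to the closure of $\Delta$, so it has a maximizer on the closure of $\Dcal(x)$. This maximizer lies in $\Delta$. Otherwise, a step of size $t$ toward a point of $\Dcal(x)$ would raise the entropy by $\Omega(t\log(1/t))$ and lower the concave function $\bar w$ by only $\Ocal(t)$.

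The Hessian of $W$ is negative definite on $\Tcal$. So the maximizer $p$ is unique, and by the implicit function theorem it depends smoothly on $x$. Thus $u$ is smooth, and
$$H_u(x)[\xi]=\min\{-\nabla^2W(p)[\delta]:\delta\in\Tcal,\ J\delta=\xi\}\ge H_p[\xi]$$
by (b). By (a), $\tau(H_u(x)^{-1},x)\le W(p)=u(x)$. Hence $u$ is admissible, and
$$c(\Mcal)\le\sup W\le(1-\eps)^{-3}(\sup w+\eps\log|\Mcal|)+\eps m^2r.$$
Let $\eps\to0$ and use the bound on $\sup w$ from Lemma~\ref{lem:weak}.
\ep

\section{Regret Analysis of \algo}

\subsection{Proof of Proposition \ref{prop:reg}}

Let $u$ be admissible with $\sup u\le c(\Mcal)+\eps/2$, and put $w(p)=u(x(p))$. For $Q=-\nabla^2w(p)$ we have $Q[\delta]=H_u(x(p))[J\delta]$, and so $A_Q=H_u(x(p))^{-1}$. Thus $w$ is a weak potential. Apply Lemma~\ref{lem:smooth} with a sufficiently small parameter.
\ep

\subsection{Proof of Theorem \ref{thm:ub}}

Write $c=c(\Mcal)$ and $H_n=H_{p_n}$. Let $\EE_n$ denote expectation given the past and $X(n)$.

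\medskip\noindent
\underline{Step 1: the estimates.} Under semi-bandit feedback or full information, the rounded feedback is that of a random binary vector with mean $X(n)$. Under bandit feedback, (\ref{eq:ls}) is affine in the observed sum, and its worst-case second moment is attained when this sum lies in $\{0,m\}$. In all cases,
\begin{equation}\label{eq:moments}
\EE_n\hat X(n)=\Pi X(n),\qquad\EE_nH_n^{-1}[\hat X(n)]\le\frac{W(p_n)+\eps}{1-\gamma}.
\end{equation}
Each term of the sum in (\ref{eq:tau}) is at most $W(p_n)+\eps\le c+1$. Since $q_n\le2q_n'$ and $q_n'\ge\gamma/|\Mcal|$, it follows that $H_n^{-1}[\hat X(n)]\le2(c+1)|\Mcal|/\gamma$. As $a_n\ge\sqrt{\eps T}$,
\begin{equation}\label{eq:pointwise}
\frac{H_n^{-1}[\hat X(n)]}{2a_n}\le(c+1)|\Mcal|\eps^{-3/2}<\frac{B\kappa^2}8.
\end{equation}

\medskip\noindent
\underline{Step 2: one round.} Define
$$\Phi_n(L)=\max_{p\in\Delta}\Big\{L^\top x(p)+a_nW(p)+B\sum_M\log p(M)\Big\}.$$
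Let $\delta\in\Tcal$ satisfy $\|\delta/p_n\|_\infty\le\kappa$. We use the first-order condition at $p_n$, property (b) and Taylor's formula. They show that the objective of $\Phi_n(L_n)$ at $p_n+\delta$ exceeds its value at $p_n$ by at most
$$
\hat X(n)^\top J\delta-\frac{a_n}2H_n[J\delta]-\frac B8\|\delta/p_n\|_2^2\ \le\ \frac{H_n^{-1}[\hat X(n)]}{2a_n}-\frac B8\|\delta/p_n\|_2^2.
$$
By (\ref{eq:pointwise}), this is negative when $\|\delta/p_n\|_\infty=\kappa$. By concavity, the maximizer for $\Phi_n(L_n)$ lies in the region $\|\delta/p_n\|_\infty\le\kappa$. Hence
$$
\Phi_n(L_n)\le\Phi_n(L_{n-1})+\hat X(n)^\top x(p_n)+\frac{H_n^{-1}[\hat X(n)]}{2a_n}.
$$
Evaluating the objective of $\Phi_{n-1}(L_{n-1})$ at $p_n$, and using $a_{n-1}-a_n\ge1/(2a_{n-1})$, gives
$$\Phi_n(L_{n-1})\le\Phi_{n-1}(L_{n-1})-\frac{W(p_n)}{2a_{n-1}}.$$
Combining these two inequalities with (\ref{eq:moments}),
\begin{equation}\label{eq:step}
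\EE_n\Phi_n(L_n)-\Phi_{n-1}(L_{n-1})\le(\Pi X(n))^\top x(p_n)+\frac{W(p_n)+\eps}{2(1-\gamma)a_n}-\frac{W(p_n)}{2a_{n-1}}.
\end{equation}

\medskip\noindent
\underline{Step 3: summation.} We have $\sum_n1/(2a_n)\le\sqrt T+1/(2\sqrt{\eps T})$, $\gamma=\eps/\sqrt T$ and $\sum_n(1/a_n-1/a_{n-1})\le1/\sqrt{\eps T}$. So the last two terms of (\ref{eq:step}) sum to at most $\eps\sqrt T+C_1$, where $C_1$ does not depend on $T$. Moreover, $\Phi_0(0)\le a_0(c+\eps)$.

Fix $M\in\Mcal$. Let $p^\star$ put weight $1-1/T$ on $M$ and spread the rest uniformly. Since $W\ge0$,
$$\Phi_T(L_T)\ge L_T^\top x(p^\star)-B|\Mcal|\log(|\Mcal|T).$$
Summing (\ref{eq:step}) and using $x(p^\star)-x(p_n)\in\Ecal$, we get
$$
\EE\sum_{n=1}^TX(n)^\top(x(p^\star)-x(p_n))\le a_0(c+\eps)+\eps\sqrt T+B|\Mcal|\log(|\Mcal|T)+C_1.
$$
Replacing $x(p^\star)$ by $M$ costs at most $m$. Replacing $x(p_n)=x(q_n)$ by $x(q'_n)$ costs at most $\gamma mT=m\eps\sqrt T$.
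\ep

\section{Proofs of the Explicit Bounds}

\subsection{Proof of Theorem \ref{thm:faces}}

We treat both feedback functions at once, with the following notation.
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
 & $\beta$ & $\Gamma_q$ & $v(t)$ & $f(t)$ & $\bar v=\max\sqrt v$\\ \hline
bandit & $m$ & $\Sigma_q$ & $t(1-t)$ & $\sqrt{t(1-t)}$ & $1/2$\\ \hline
semi-bandit & $1$ & $\diag(x(q))$ & $t$ & $\sqrt t-t$ & $1$\\ \hline
\end{tabular}
\end{center}
In both cases $(\Gamma_q)_{ii}=v(x_i(q))$, $f(0)=f(1)=0$, $0\le f\le\sqrt v$ and $f''=-\frac14v^{-3/2}$.

If $A\succeq\sum_l\xi_l\xi_l^\top$ with $\xi_l\in\Ecal$, then for any vectors $\theta_l\in\RR^d$,
\begin{equation}\label{eq:test}
\tau(A,x)\ge\inf_{q\in\Dcal(x)}\sum_l\Big(2\theta_l^\top\xi_l-\frac4{\beta^2}\Gamma_q[\theta_l]\Big).
\end{equation}
Under bandit feedback this follows from Proposition~\ref{prop:bandit}. Under semi-bandit feedback, take $\nu$ uniform and $\mu(X)=4\nu(X)\theta^\top(X-\one/2)$. This shows that $\Ical_{\nu,q}[\Pi\theta]\le4\sum_ix_i\theta_i^2$, and Lemma~\ref{lem:fisher}(ii) applies.

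Let $u$ be admissible, and fix $x^0\in P^\circ$ and $\lambda\in(0,1)$. Let $z$ minimize
$$
\Psi(z)=u\big((1-\lambda)z+\lambda x^0\big)-\beta(1-\lambda)^2\sum_{i\in U}f(z_i)
$$
over $P$, and put $x=(1-\lambda)z+\lambda x^0\in P^\circ$. Let $F$ be the face that contains $z$ in its relative interior, and let $S=S(F)$. Then $z_i\in(0,1)$ for $i\in S$, and $z_i\in\{0,1\}$ for $i\in U\setminus S$.

Let $D$ be the diagonal matrix on $\RR^S$ with entries $D_i=\frac\beta4v(z_i)^{-3/2}$. The second-order condition at $z$ gives $H_u(x)[\xi]\le D[\xi_S]$ for every direction $\xi$ of $F$. The map $\xi\mapsto\xi_S$ is injective on these directions. Let $(\xi_l)$ be a basis of the directions of $F$ that is orthonormal for $D$. Then $H_u(x)^{-1}\succeq\sum_l\xi_l\xi_l^\top$.

The matrix $R=\sum_l\xi_{l,S}\xi_{l,S}^\top$ satisfies $R\preceq D^{-1}$. The numbers $\pi_i=D_iR_{ii}$ lie in $[0,1]$, and $\sum_{i\in S}(1-\pi_i)=|S|-\dim F\le k$.

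Note that $v(x_i)\le v(z_i)+\lambda$. Let $\Theta$ be diagonal with entries $\Theta_i=\beta^2/(4(v(z_i)+\lambda))$ for $i\in S$ and zero elsewhere, and take $\theta_l=\Theta\xi_l$. Then
$$
\sum_l\theta_l^\top\xi_l=\sum_{i\in S}\frac{\Theta_i\pi_i}{D_i},\qquad
\frac4{\beta^2}\sum_l\Gamma_q[\theta_l]\le\frac4{\beta^2}\sum_{i\in S}\frac{v(x_i)\Theta_i^2}{D_i}\le\sum_{i\in S}\frac{\Theta_i}{D_i},
$$
where the first inequality uses $R\preceq D^{-1}$. Moreover, $\Theta_i/D_i=\beta v(z_i)^{3/2}/(v(z_i)+\lambda)$ lies between $\beta(\sqrt{v(z_i)}-\sqrt\lambda)$ and $\beta\bar v$. By (\ref{eq:adm}) and (\ref{eq:test}),
$$
u(x)\ge\sum_{i\in S}(2\pi_i-1)\frac{\Theta_i}{D_i}\ge\beta\Big(\sum_{i\in U}f(z_i)-d\sqrt\lambda-2k\bar v\Big).
$$
Therefore $\min_P\Psi\ge-\beta(d\sqrt\lambda+2k\bar v)$. Evaluate $\Psi$ at a maximizer of $\sum_{i\in U}f(z_i)$ over $P$, and let $\lambda\to0$. This gives $\sup u\ge\beta\big(\max_{z\in P}\sum_{i\in U}f(z_i)-2k\bar v\big)$.
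\ep

\subsection{Proof of Theorem \ref{thm:explicit}}

\noindent\underline{\bf First statement:} Coordinates that are constant on $P$ are orthogonal to $\Ecal$, and we omit them. Let $u(x)=\sum_i\sqrt{x_i(1-x_i)}$. For $\theta\in\RR^d$,
$$H_u(x)^{-1}[\Pi\theta]\le4\sum_i(x_i(1-x_i))^{3/2}\theta_i^2.$$
Take any $q\in\Dcal(x)$, and estimate $\Pi X$ by the projection of the vector with coordinates $M_i(X_i-1/2)/x_i$. This estimate is unbiased. Its second moment is at most $\sum_i(x_i(1-x_i))^{3/2}/x_i\le u(x)$, so $u$ is admissible. Finally, $u\le\sqrt{m(d-m)}$ by Cauchy--Schwarz.

\medskip\noindent
\underline{\bf Second statement:} Fix $x\in P^\circ$. For a matroid, there is a distribution over bases with mean $x$ such that $\EE[M_iM_j]\le x_ix_j$ for all $i\ne j$ \cite{cvz}. Let $\Sigma$ be its covariance matrix, and define $Y$ by
$$\Sigma=\diag(\sqrt x)\,(\mathrm{Id}-Y)\diag(\sqrt x).$$
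Then $0\le Y_{ij}\le\sqrt{x_ix_j}$ for all $i,j$. Since $\Sigma\one=0$,
$$\sum_{i,j}Y_{ij}^2\le\sum_{i,j}Y_{ij}\sqrt{x_ix_j}=m.$$
So at most $m/\eps^2$ eigenvalues of $Y$ exceed $\eps$. Let $\Ecal'$ be the set of $\xi\in\Ecal$ such that $\xi/\sqrt x$ is orthogonal to the corresponding eigenvectors. It has codimension at most $m/\eps^2$ in $\Ecal$. For $\xi\in\Ecal'$,
\begin{equation}\label{eq:good}
\sup_\theta\{2\theta^\top\xi-\Sigma[\theta]\}\le\frac1{1-\eps}\sum_i\frac{\xi_i^2}{x_i}.
\end{equation}

Let $\mathrm{ent}(x)=\max_{p\in\Dcal(x)}\Ent(p)\in[0,\log|\Mcal|]$. The maximizer $p_x$ belongs to the exponential family on $\Mcal$, so $-\nabla^2\mathrm{ent}(x)=\Sigma_{p_x}^{-1}$. For $\omega>0$, define
$$
\tilde u(x)=\frac1{1-\eps}\sum_i\sqrt{x_i}+\omega\,\mathrm{ent}(x)+\frac m{4\omega\eps^3},\qquad H=-\nabla^2\tilde u(x).
$$
Let $q\in\Dcal(x)$ mix the distribution from \cite{cvz}, with weight $1-\eps$, and $p_x$, with weight $\eps$. Then $\Sigma_q=(1-\eps)\Sigma+\eps\Sigma_{p_x}$.

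Take an $H$-orthonormal basis $(\xi_l)$ of $\Ecal$ that extends a basis of $\Ecal'$. Then $\tr(H^{-1}\Sigma_q^{-1})=\sum_l\Sigma_q^{-1}[\xi_l]$. Each basis vector outside $\Ecal'$ contributes at most $\Sigma_{p_x}^{-1}[\xi_l]/\eps\le1/(\omega\eps)$. For the others we use (\ref{eq:good}), together with $\sum_l\xi_l\xi_l^\top\preceq4(1-\eps)\diag(x^{3/2})$. This gives
$$
\tr(H^{-1}\Sigma_q^{-1})\le\frac4{1-\eps}\sum_i\sqrt{x_i}+\frac m{\omega\eps^3}\le4\tilde u(x).
$$
By Proposition~\ref{prop:bandit}, $u=m\tilde u$ is admissible. The result follows from $\sum_i\sqrt{x_i}\le\sqrt{md}$ and the choice $\omega=\sqrt{m/(4\eps^3\log|\Mcal|)}$.
\ep

\end{document}
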